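# A capacity threshold for invariance-adaptation in Lasso-type contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with a Lasso-type distance has been observed to split the latent coordinates according to the augmentations that move them. Koyama, Miyato and Fukumizu (2022) called such a latent space invariance-adapted. They justified an $L_0$ version of the objective for linear maps and left nonlinear encoders and trainable objectives open. In this paper, we determine how far their objective can go when the invariance-frequencies are independent and uniform on cubes, and each augmentation resamples a subset of them. We consider the population Lasso or group lasso loss with an entropy term, over $K$-Lipschitz encoders into a cube of the data dimension, with $K$ above a fixed constant. When an explicit quantity $\Theta(K)$ is small, every global minimizer is exactly invariance-adapted. When it is large, we construct an invertible encoder that beats every invariance-adapted Lipschitz encoder. The two bounds match up to constants independent of $K$ and of the augmentation distribution. For two frequencies of dimension $d$, moved one at a time with probabilities that differ by a small $\epsilon$, the critical Lipschitz constant has order $\epsilon^{-1/d}$ for the Lasso and $\epsilon^{-g/d}$ for groups of size $g$.

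## 1 Introduction

A contrastive learner pulls together the representations of a sample and of its augmentation, while a second term prevents the representation from degenerating (Wang & Isola, 2020). Much of the theory of these methods asks which structure of the data is visible at the optimum. Von Kügelgen et al. (2021) showed that the optimum can isolate the *content*, the part of the data that all augmentations fix.

Koyama et al. (2022) proposed a finer target. They decomposed the data space into *invariance-frequencies*, each characterized by the augmentations that fix it, and asked for an encoder that gives each frequency its own coordinates. Their experiments found such encoders with Lasso and group lasso distances. Their guarantee for an objective, however, concerns linear changes of basis and a worst-case $L_0$ penalty. They left a nonlinear guarantee for a trainable objective to future work.

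Nonlinearity brings a new obstacle. An encoder can read the fine digits of a rarely moved frequency and present them as an additional coordinate. That coordinate is independent of the others, and it is cheaper to align than a coordinate of a frequently moved frequency. Reading fine digits requires a large Lipschitz constant, so any guarantee has to involve both the capacity of the encoder and the imbalance of the augmentations.

In this paper, we find this trade-off up to constant factors, for independent uniform frequencies that are resampled by the augmentations. Our main result concerns the population objective with Shannon entropy on a latent cube of the data dimension. A folding construction limits any nonlinear extension of the guarantee of Koyama et al. A matching lower bound on the loss shows that, below this limit, the minimizers are exactly invariance-adapted. We also show that, without a capacity bound, no anti-degeneration term that depends only on the distribution of the output can protect the frequently moved frequencies.

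## 2 Capacity threshold of Lasso-type contrastive learning

### 2.1 Resampled invariance-frequencies

Fix a group size $g\ge1$ and positive integers $d_1,\dots,d_m$, where $m\ge2$. Put
$$V_j=(0,1)^{gd_j},\qquad \mathcal Z=V_1\times\dots\times V_m,\qquad n=d_1+\dots+d_m .$$
The $V_j$ are the invariance-frequencies. The observation is $X=h_*^{-1}(Z)$, where $Z=(Z_1,\dots,Z_m)$ is uniform on $\mathcal Z$ and $h_*$ is an unknown bijection. We write encoders as functions of $z$ and measure Lipschitz constants in these coordinates. If $h_*$ is bi-Lipschitz, measuring them on the data space changes them by a bounded factor.

Let $Z'$ be an independent copy of $Z$. For $B\subset[m]=\{1,\dots,m\}$, let $Z^B$ be obtained from $Z$ by replacing $Z_j$ with $Z'_j$ for every $j\in B$. A positive pair is $(Z,Z^S)$, where $S\subset[m]$ is random, independent of $(Z,Z')$, and hidden from the learner. This idealizes augmentations such as a uniformly random rotation or change of hue.

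We describe the augmentations by
$$p_j=\mathbb P(j\in S),\qquad \Delta_{jk}=\mathbb E\,|1_{j\in S}-1_{k\in S}|,\qquad \gamma=\min_{j\ne k}\Delta_{jk}.$$
Distinct frequencies respond differently to the augmentations, so we assume $\gamma>0$. Then $\Delta$ is a metric on $[m]$. The law of $S$ is otherwise arbitrary.

An *encoder* $h=(h_1,\dots,h_n)$ has $n$ *rows* $h_i:\mathcal Z\to[0,1]^g$. We call it invertible if it is injective. For $\tau>0$ and $0<q<2$, its loss is
$$L(h)=\frac1\tau\sum_{i=1}^n\mathbb E\,\|h_i(Z^S)-h_i(Z)\|_2^{\,q}-H(h(Z)).\tag{1}$$
Here $H$ is differential entropy, taken to be $-\infty$ for a law without a density. For $q=1$, this is the Lasso objective of Koyama et al. when $g=1$ and their group lasso objective when $g>1$.

**Definition 2.1.** An encoder is *invariance-adapted* if each of its rows is a function of a single $z_j$.

If such an encoder is invertible, the rows attached to $V_j$ form an invertible function of $z_j$. Each frequency is then a set of latent coordinates, identified up to mixing within that frequency.

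### 2.2 Threshold for invariance-adapted representation

Let $d_j(t)=\sum_{l:\Delta_{jl}\le t}d_l$ be the total size of the frequencies within distance $t$ of $V_j$. Define
$$R_{jk}(K)=\int_0^{\Delta_{jk}}K^{-q\,d_j(t)}\,dt,\qquad \Theta(K)=\max_{j\ne k}\frac{p_k-p_j}{R_{jk}(K)}.\tag{2}$$
The numerator measures the gain from reassigning a row from $V_k$ to $V_j$. The denominator measures the price of doing so with Lipschitz constant $K$.

**Proposition 2.2.** *There are $c,C,K_0>0$, depending only on $(n,g,q,\tau)$, such that the following holds in the setting of Section 2.1 for every $K\ge K_0$.*

1. *If $\Theta(K)\le c$, then $L$ attains its minimum over $K$-Lipschitz encoders, and every minimizer is invariance-adapted, with exactly $d_j$ rows attached to $V_j$. The same is true over invertible $K$-Lipschitz encoders.*
2. *If $\Theta(K)\ge C$, then some invertible $K$-Lipschitz encoder has strictly smaller loss than the best invariance-adapted Lipschitz encoder, whatever the Lipschitz constant of the latter.*

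Appendix A gives the formal version, which also covers approximate minimizers, and its proof. Since $\Theta(\lambda K)\ge\lambda^q\Theta(K)$ for $\lambda\ge1$, at most a constant factor in $K$ separates the two regimes. If all $p_j$ are equal, then $\Theta=0$ and the first conclusion holds for every $K\ge K_0$.

The construction is easiest to see with two scalar frequencies and $q=1$. Stretch the unit square to an $N\times N^{-1}$ strip along the rarely moved frequency. Then fold the strip back into the square, preserving area. Both new coordinates are functions of the rarely moved frequency up to an error $O(1/N)$. The fold therefore pays off once the imbalance exceeds a multiple of $1/N$.

The first part of the proposition rules out every cheaper way of mixing frequencies. Its proof shows that the loss charges a row at *first order* for depending on a second frequency. This is why recovery is exact despite a nonzero imbalance.

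### 2.3 Representation under unbounded capacity

The failure at large capacity is not particular to Shannon entropy.

**Proposition 2.3 (Informal).** *Keep the data model of Section 2.1, allow any number of rows, and replace $H$ by any functional of the law of $h(Z)$. Suppose that the infimum of the loss over Lipschitz encoders is finite. Then every minimizing sequence becomes invariant, in mean, to all frequencies with $p_j>\min_l p_l$.*

The formal version is in Appendix B. It includes normalized rows and the population SimCLR-type objective in the image experiment of Koyama et al.

## 3 Related works

The closest work is Koyama et al. (2022). Besides the linear $L_0$ result, they prove that invariance-adapted representations are unique under a transitivity assumption. Uniqueness does not decide whether a minimizer of (1) is adapted, which is the question answered here.

Our model of pairs is a block version of that of Locatello et al. (2020), who obtain identifiability by matching the distribution of the pairs. Ahuja et al. (2022) and Lachapelle et al. (2022) use exact sparsity constraints, and Eastwood et al. (2023) use knowledge of which augmentation was applied. Klindt et al. (2021) and Zimmermann et al. (2021) prove nonlinear identifiability with $L_1$-type distances when the conditional law of a positive sample matches the distance. In our model the two do not match. Alignment with entropy on a cube is also the setting of von Kügelgen et al. (2021), who allow dependent factors and recover the content.

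A preference for slowly changing features is familiar from spectral methods (Wiskott & Sejnowski, 2002), and Proposition 2.3 is a form of it. Feature suppression and the role of the function class are studied by Robinson et al. (2021) and Saunshi et al. (2022). Rusak et al. (2025) address the information loss caused by unequal changes of the factors. Zaliaduonis et al. (2026) show that, when positive pairs on a sphere share a block, a non-orthogonal map beats all orthogonal ones. Gilligan-Lee et al. (2026) bound the alignment cost of storing a partially preserved factor in its own block, without characterizing the optimum of an objective. To our knowledge, matching capacity bounds for exact decomposition have not been given before.

Several of our tools are borrowed. Lemma A.1 is a vector-valued relative of the theorem of Friedgut, Kalai and Naor (2002) and of its extensions by Jendrej et al. (2015) and Rubinstein & Safra (2015). Its proof uses the embedding of Schoenberg (1938) and the test-function argument from local nondeterminism (Pitt, 1978). Folding a thin rectangle into a square is classical; see Aleliunas & Rosenberg (1982) for grids.

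## 4 Examples

### 4.1 Well-separated case

Since $\gamma K^{-qd_j}\le R_{jk}(K)\le K^{-qd_j}$, the quantity $\Theta(K)$ is within a factor $1/\gamma$ of
$$\max_j\,(p_{\max}-p_j)\,K^{q\dim V_j/g}.$$
For example, let $m=2$, and let $S$ be $\{1\}$ or $\{2\}$ with probabilities $(1-\epsilon)/2$ and $(1+\epsilon)/2$. Each augmentation moves a single frequency. Nevertheless $\Theta(K)=\epsilon K^{qd_1}$, so as $\epsilon\to0$ the critical Lipschitz constant has order
$$\epsilon^{-g/(q\dim V_1)}.$$
Up to constants, grouping raises the critical capacity to the power $g$. This is consistent with the greater stability of the group lasso reported by Koyama et al., although our result does not concern training dynamics.

### 4.2 Nested case

Suppose that $j\ne k$ and that every augmentation moving $V_j$ also moves $V_k$. This always happens when $V_j$ is the content. Then $p_k-p_j=\Delta_{jk}$, so $\Theta(K)\ge K^{q}$. The objective therefore fails for all $K\ge\max(K_0,C^{1/q})$, however the augmentations are weighted.

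If $S$ takes $M\ge2$ values, there can be up to $2^M$ frequencies. By Sperner's theorem, more than $\binom M{\lfloor M/2\rfloor}$ frequencies must include a nested pair. Conversely, take $M$ equally likely augmentation families, and one frequency moved by each set of $\lfloor M/2\rfloor$ of them. Then $\Theta=0$. Thus $\binom M{\lfloor M/2\rfloor}$ is exactly the largest number of frequencies that (1) can recover at arbitrarily large capacity.

### 4.3 Multi-scale case

The integral in (2) matters when some frequencies are rarely separated. Let $m=3$, $g=q=d_j=1$ and $0<\epsilon,\eta\le1/8$. Let $S$ equal $\{1,2\},\{1\},\{2\},\{3\}$ with probabilities $\frac14,\frac\eta2,\frac\eta2,\frac14+\frac\eta2+\epsilon$, and let it be empty otherwise. Then
$$\Theta(K)=\frac{\epsilon}{\eta K^{-1}+(\frac12+\epsilon)K^{-2}}.$$
For small $\epsilon$, the critical constant has order $\max(\eta/\epsilon,\epsilon^{-1/2})$. Once $\eta<\sqrt\epsilon$, the first two frequencies have the same effect on the threshold as a single two-dimensional frequency.

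## 5 Conclusion

For independent, uniform, resampled frequencies, we have located up to a constant factor the capacity at which the Lasso-type objective with entropy stops producing invariance-adapted representations. The results concern global minimizers of population losses. The constants are not optimized and deteriorate as $n$ grows or $\tau$ decreases, and we impose no Lipschitz bound on the inverse of the encoder. Sharp thresholds remain open for dependent frequencies, for partial perturbations, and for the SimCLR anti-degeneration term.

## A Proof of Proposition 2.2

We first prove five lemmas and then state and prove the formal version. Constants are positive and depend only on $(n,g,q,\tau)$ unless stated otherwise. Unnumbered constants may change from line to line.

### A.1 The cost of mixing frequencies in one row

Write $\varrho(u,v)=\|u-v\|_2^q$. For bounded measurable $f:\mathcal Z\to\mathbb R^g$ and a fixed $B\subset[m]$, put
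$$D_f(B)=\mathbb E\,\varrho(f(Z^B),f(Z)),\qquad G_f=D_f([m]),\qquad \mathcal E_f=\mathbb E\,D_f(S).$$
Thus $L(h)=\tau^{-1}\sum_i\mathcal E_{h_i}-H(h(Z))$, and $G_f$ depends only on the law of $f(Z)$.

Let $\Psi(u)$ be the function $\xi\mapsto e^{\mathrm i\xi\cdot u}-1$ in $L^2(\mathbb R^g,\kappa\|\xi\|^{-g-q}d\xi)$. The integral $\|\Psi(u)-\Psi(v)\|^2$ converges because $0<q<2$. It is rotation invariant and homogeneous of degree $q$ in $u-v$. We may therefore choose $\kappa$ so that it equals $\varrho(u,v)$.

Let $F=\Psi(f(Z))=\sum_{A\subset[m]}F_A$ be the orthogonal decomposition of Efron & Stein (1981), for which $\mathbb E[F\mid Z_B]=\sum_{A\subset B}F_A$. Put $w_A=2\,\mathbb E\|F_A\|^2$. From now on, sums run over nonempty $A$. We have
$$D_f(B)=2\,\mathbb E\operatorname{Var}(F\mid Z_{B^c})=\sum_{A\cap B\ne\emptyset}w_A,\qquad \mathcal E_f=\sum_Aw_A\,\mathbb P(S\cap A\ne\emptyset).\tag{3}$$
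In particular, $D_f$ is monotone under inclusion, and $\sum_jD_f(\{j\})\ge G_f$.

**Lemma A.1.** *If $f$ takes values in $[0,1]^g$, then for every $B\subset[m]$,*
$$D_f(B)+D_f(B^c)-G_f\ \ge\ c_1D_f(B)D_f(B^c).$$

*Proof.* Using the same $Z'$ throughout, let $y_0=f(Z)$, $y_1=f(Z^B)$, $y_2=f(Z^{B^c})$ and $y_3=f(Z')$. With $\varrho_{ab}=\varrho(y_a,y_b)$, expanding the square gives
$$Q:=\|\Psi(y_0)-\Psi(y_1)-\Psi(y_2)+\Psi(y_3)\|^2=\varrho_{01}+\varrho_{02}+\varrho_{13}+\varrho_{23}-\varrho_{03}-\varrho_{12}.$$
Hence $\mathbb EQ=2(D_f(B)+D_f(B^c)-G_f)$.

Let $r=\min(\|y_0-y_1\|,\|y_0-y_2\|)$, and suppose $r>0$. Fix a smooth $\varphi\ge0$ supported in the open unit ball, with $\varphi(0)=1$. Write $\varphi(u)=\int\hat\varphi(\xi)e^{\mathrm i\xi\cdot u}d\xi$. The function $\varphi_r(u)=\varphi((u-y_0)/r)$ vanishes at $y_1$ and $y_2$. By the Cauchy–Schwarz inequality,
$$1\le\big(\varphi_r(y_0)-\varphi_r(y_1)-\varphi_r(y_2)+\varphi_r(y_3)\big)^2\le\frac Q\kappa\int r^{2g}|\hat\varphi(r\xi)|^2\|\xi\|^{g+q}d\xi=CQr^{-q}.$$
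Since $\varrho\le g^{q/2}$ on the cube, it follows that $Q\ge c\,\varrho_{01}\varrho_{02}$. This also holds when $r=0$.

Given $Z$, the points $y_1$ and $y_2$ are independent. Moreover,
$$\mathbb E[\varrho_{01}\mid Z]\ge\operatorname{Var}(F\mid Z_{B^c}),\qquad \mathbb E[\varrho_{02}\mid Z]\ge\operatorname{Var}(F\mid Z_B),$$
because the mean minimizes the expected squared distance. The two conditional variances are independent, and by (3) their means are $D_f(B)/2$ and $D_f(B^c)/2$. Taking expectations proves the lemma. ∎

Choose an index $j$ maximizing $D_f(\{j\})$ and call it the *host* of $f$. Define the *leakage* of $f$ by
$$\Lambda_f=\int_0^1D_f(B_j(t))\,dt,\qquad B_j(t)=\{l:\Delta_{jl}>t\}.$$
Let $\theta=\max_{k\ne l}|p_k-p_l|/\Delta_{kl}$. For $K\ge1$ we have $R_{kl}(K)\le\Delta_{kl}$, so $\theta\le\Theta(K)$.

**Lemma A.2.** *If $f$ takes values in $[0,1]^g$ and has host $j$, then*
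$$\mathcal E_f\ge p_jG_f+\Big(\frac{c_1G_f}{2m}-\theta\Big)\Lambda_f .$$

*Proof.* Let $r_A$ and $s_A$ be the maximum and minimum of $\Delta_{j\,\cdot}$ on $A$, attained at $k$ and $l$. By (3), $\Lambda_f=\sum_Aw_Ar_A$. By the definition of $\theta$ and the triangle inequality,
$$\mathbb P(S\cap A\ne\emptyset)\ge\mathbb P(k\in S\text{ or }l\in S)=\frac{p_k+p_l+\Delta_{kl}}2\ge p_j-\theta r_A+\frac{r_A-s_A}2 .$$
Consequently $\mathcal E_f\ge p_jG_f-\theta\Lambda_f+\frac12\sum_Aw_A(r_A-s_A)$.

By (3), the left side of Lemma A.1 is the total weight of the sets $A$ that meet both $B$ and $B^c$. For $B=B_j(t)$, these are the sets with $s_A\le t<r_A$. Also $j\notin B_j(t)$, so $D_f(B_j(t)^c)\ge D_f(\{j\})\ge G_f/m$. Integrating Lemma A.1 over $t$ gives
$$\sum_Aw_A(r_A-s_A)\ge\frac{c_1G_f}m\Lambda_f .\qquad∎$$

### A.2 The role of entropy

For a law $\nu$ on $[0,1]^g$ and $p\in[0,1]$, put
$$\mathcal F_p(\nu)=\frac p\tau\iint\varrho\,d\nu\,d\nu-H(\nu),\qquad \psi(p)=\inf_\nu\mathcal F_p(\nu),\qquad \beta=\frac{g^{q/2}}\tau .$$
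Entropy on a unit cube is nonpositive and vanishes for the uniform law, so $0\le\psi\le\beta$.

**Lemma A.3.** *For every $p\in[0,1]$, there is a $C_1$-Lipschitz bijection $\phi_p$ of $(0,1)^g$ that sends the uniform law to a minimizer of $\mathcal F_p$. For $p\le p'$,*
$$c_2(p'-p)\le\psi(p')-\psi(p)\le\beta(p'-p).$$

*Proof.* The functional $\mathcal F_p$ is weakly lower semicontinuous on a weakly compact set, so it has a minimizer $\nu_p$. Let $U(u)=\frac{2p}\tau\int\varrho(u,v)\,\nu_p(dv)$, which lies in $[0,2\beta]$. Let $\mu$ have density proportional to $e^{-U}$. By convexity of $-H$, as $s\downarrow0$,
$$0\le\mathcal F_p((1-s)\nu_p+s\mu)-\mathcal F_p(\nu_p)\le-s\,\mathrm{KL}(\nu_p\|\mu)+O(s^2).$$
Hence $\nu_p=\mu$, and its density lies in $[e^{-2\beta},e^{2\beta}]$. The gradient of $\|u\|^q$ is locally integrable. Therefore $U$, and with it the density, is Lipschitz uniformly in $p$.

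Consider the Knothe–Rosenblatt map. Its $a$-th component is the conditional distribution function, under $\nu_p$, of the $a$-th coordinate given the earlier ones. This is a triangular bijection of the open cube that sends $\nu_p$ to the uniform law. Its components are uniformly Lipschitz, and its diagonal derivatives are at least $e^{-4\beta}$. Solving for one coordinate at a time shows that its inverse $\phi_p$ is uniformly Lipschitz.

Finally, testing each functional on the minimizer of the other gives
$$\frac{p'-p}\tau\iint\varrho\,d\nu_{p'}d\nu_{p'}\le\psi(p')-\psi(p)\le\frac{p'-p}\tau\iint\varrho\,d\nu_p\,d\nu_p .$$
The right integral is at most $g^{q/2}$. The left one is bounded below because the density of $\nu_{p'}$ is bounded above. ∎

**Lemma A.4.** *Let $h$ be a $K$-Lipschitz encoder with $K\ge1$ and $H(h(Z))\ge-H_0$. Let $J\subset[m]$, possibly empty, and put $d_J=\sum_{j\in J}d_j$. Every set $I$ of more than $d_J$ rows satisfies*
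$$\sum_{i\in I}D_{h_i}(J^c)\ge c_3K^{-qd_J},$$
*where $c_3$ may also depend on $H_0$. In particular, $G_{h_i}\ge c_3$ for every $i$.*

*Proof.* We may assume $|I|=d_J+1$. Suppose that a subset of the latent cube has volume $v$ and contains $h(Z)$ with probability $\pi$. Data processing for the divergence from the uniform law gives $\pi\log(1/v)\le H_0+\log2$. Thus $\pi\le1/2$ whenever $v\le v_0:=e^{-2H_0}/4$.

Fix a value $y$ of $z_{J^c}$, and let $Y_y=\{h_I(z):z_{J^c}=y\}$. For $\delta\le1$, this set is covered by $C(K/\delta)^{gd_J}$ balls of radius $\delta$. Its $\delta$-neighborhood in $\mathbb R^{g(d_J+1)}$ therefore has volume at most $C(K^{d_J}\delta)^g$. This is at most $v_0$ for $\delta=cK^{-d_J}$, with $c$ depending also on $H_0$.

Condition on $Z'_{J^c}=y$. Then $h_I(Z^{J^c})\in Y_y$, while the law of $h(Z)$ is unchanged. With probability at least $1/2$, we therefore have $\|h_I(Z)-h_I(Z^{J^c})\|\ge\delta$, and some row in $I$ moves by at least $\delta/\sqrt n$. This proves the inequality. The last assertion is the case $J=\emptyset$. ∎

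### A.3 An area-preserving fold

**Lemma A.5.** *There is an absolute constant $C_0$ such that, for every integer $N\ge2$ and every $0<t\le1/2$, there is an injective, piecewise affine, area-preserving, $C_0$-Lipschitz map*
$$\Sigma_{N,t}:(0,N)\times(0,t)\to(0,1)\times(0,Nt).$$

*Proof.* We first define a map $\Gamma$ of the unit square by the following table.

| Point | $(0,0)$ | $(\frac12,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(\frac23,\frac23)$ |
|---|---|---|---|---|---|---|
| Image | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(\frac12,1)$ | $(0,1)$ | $(\frac23,\frac13)$ |

Extend $\Gamma$ affinely over the five triangles formed by the interior point and two consecutive boundary points. In both source and image, these triangles tile the square and have areas $\frac16,\frac16,\frac16,\frac16,\frac13$ in cyclic order. So $\Gamma$ is an area-preserving homeomorphism. It fixes the left edge pointwise and sends the right edge into the top edge.

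Define a homeomorphism $\Phi=(\Phi_1,\Phi_2)$ of $[0,1]\times[0,t]$ as follows. On the rightmost $t\times t$ square, use a rescaled copy of $\Gamma$. On the leftmost one, use a rescaled copy conjugated by the half-turn of that square. In between, use the identity. Then $\Phi$ sends the left edge into the bottom edge and the right edge into the top edge.

For $a=0,\dots,N-1$ and $u\in[0,1]$, put
$$\Sigma_{N,t}(a+u,s)=\begin{cases}\big(\Phi_1(u,s),\ at+\Phi_2(u,s)\big)&a\text{ even},\\[2pt] \big(\Phi_1(1-u,s),\ (a+1)t-\Phi_2(1-u,s)\big)&a\text{ odd}.\end{cases}$$
The formulas agree where two pieces meet, because $\Phi_2(1,s)=t$ and $\Phi_2(0,s)=0$. The interior of piece $a$ is mapped bijectively onto $(0,1)\times(at,(a+1)t)$. For $1\le a<N$, the segment $\{a\}\times(0,t)$ is mapped injectively into $(0,1)\times\{at\}$. Hence the map is injective on the open strip.

The map is continuous and piecewise affine on a convex domain. Its derivatives belong to a fixed finite set of matrices of determinant $\pm1$. This gives both area preservation and the Lipschitz bound. ∎

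### A.4 The threshold

Put $L^*=\sum_jd_j\psi(p_j)$.

**Proposition (Formal Version).** *There are $c,C>0$ and $K_0\ge1$, depending only on $(n,g,q,\tau)$, with the following properties.*

*(a) Every invariance-adapted Lipschitz encoder has $L\ge L^*$. If its loss is finite, exactly $d_j$ of its rows are attached to $V_j$. Some invertible, invariance-adapted, $K_0$-Lipschitz encoder has $L=L^*$.*

*(b) If $K\ge1$ and $\Theta(K)\le c$, then every $K$-Lipschitz encoder satisfies*
$$L(h)\ge L^*+c\,\gamma\sum_{i=1}^n\min_jD_{h_i}([m]\setminus\{j\}).$$

*(c) If $K\ge K_0$ and $\Theta(K)\ge C$, and $(j,k)$ attains the maximum in (2), then some invertible $K$-Lipschitz encoder satisfies $L(h)\le L^*-c(p_k-p_j)<L^*$.*

A continuous row with $D_{h_i}([m]\setminus\{j\})=0$ depends only on $z_j$. These three statements therefore imply Proposition 2.2.

*Proof of (a).* Let $h$ be adapted and Lipschitz, with finite loss. By Lemma A.4 with $J=\{j\}$, at most $d_j$ rows depend only on $z_j$. As there are $n=\sum_jd_j$ rows, exactly $d_j$ do. Each of them has $\mathcal E_{h_i}=p_jG_{h_i}$, so subadditivity of entropy gives $L(h)\ge L^*$.

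For equality, split each $z_j$ into $d_j$ *input rows* in $(0,1)^g$ and apply $\phi_{p_j}$ to each. The resulting rows are independent and have the optimal laws. ∎

*Proof of (b).* Let $j(i)$ be the host of $h_i$, and put $\Lambda=\sum_i\Lambda_{h_i}$. Since $B_j(t)=[m]\setminus\{j\}$ for $0\le t<\gamma$, it suffices to prove $L(h)\ge L^*+c\Lambda$.

Set $H_0=n\beta+1$. If $H(h(Z))<-H_0$, then $L(h)\ge L^*+1$, which suffices because $\Lambda\le ng^{q/2}$. We may therefore apply Lemma A.4 with this $H_0$.

Put $c_4=c_1c_3/(4n)$ and assume $\Theta(K)\le c_4$. Lemma A.2 and the bound $G_{h_i}\ge c_3$ give $\mathcal E_{h_i}\ge p_{j(i)}G_{h_i}+c_4\Lambda_{h_i}$. By subadditivity of entropy,
$$L(h)\ge\sum_i\psi(p_{j(i)})+\frac{c_4}\tau\Lambda .\tag{4}$$
It remains to bound the gain from hosting too many rows in rarely moved frequencies.

Give each frequency $V_k$ a total of $d_k$ *slots*. For $t\in[0,1]$, let $\mathcal P_t$ be the partition of $[m]$ into the connected components of the graph with edges $\{k,l\}$ for $\Delta_{kl}\le t$. These partitions coarsen from singletons to a single component. Go through them in this order. In each component, match unmatched rows hosted there to unmatched slots there until one of the two runs out. At the end, every row $i$ has a slot in some frequency $k(i)$, and
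$$L^*=\sum_i\psi(p_{k(i)}).$$

Fix a row $i$ for which $j=j(i)$ and $k=k(i)$ differ, and let $t<\Delta_{jk}/m$. Let $J\in\mathcal P_t$ contain $j$. Every member of $J$ is within distance $mt$ of $j$, so $k\notin J$ and $d_J\le d_j(mt)$.

All matches made up to and including stage $\mathcal P_t$ lie inside its components. Row $i$ is therefore still unmatched after that stage. Hence all $d_J$ slots of $J$ are taken by other rows hosted in $J$, and $J$ hosts more than $d_J$ rows. Each such row $i'$ satisfies $J^c\subset B_{j(i')}(t)$. Lemma A.4 and monotonicity give
$$\sum_{i'=1}^nD_{h_{i'}}\big(B_{j(i')}(t)\big)\ge c_3K^{-q\,d_j(mt)}.$$
Integrating over $0\le t<\Delta_{jk}/m$ yields $\Lambda\ge c_3R_{jk}(K)/m$. By Lemma A.3,
$$\psi(p_k)-\psi(p_j)\le\beta\,(p_k-p_j)_+\le\beta\,\Theta(K)R_{jk}(K)\le\frac{\beta m}{c_3}\Theta(K)\Lambda .$$
Summing over rows and using (4) with $m\le n$, we obtain
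$$L(h)\ge L^*+\Big(\frac{c_4}\tau-\frac{\beta n^2}{c_3}\Theta(K)\Big)\Lambda .$$
The coefficient is at least $c_4/(2\tau)$ once $\Theta(K)$ is below a suitable constant. ∎

*Proof of (c).* List as $x_1,\dots,x_r$ all input rows of the frequencies $V_l$ with $\Delta_{jl}<\Delta_{jk}$, in nondecreasing order of $\Delta_{jl}$. Let $x_{r+1}$ be one input row of $V_k$. Write $\ell(a)$ for the frequency of $x_a$, so that $\ell(1)=j$.

Fix an integer $N\ge2$. Put $v_{r+1}=N^{-r}x_{r+1}$, and define successively
$$(u_a,v_a)=\Sigma_{N,N^{-a}}(Nx_a,v_{a+1}),\qquad a=r,r-1,\dots,1,$$
where the fold is applied to each of the $g$ entries separately. By induction, $u_a\in(0,1)^g$ and $v_a\in(0,N^{-(a-1)})^g$.

The map $(x_1,\dots,x_{r+1})\mapsto(u_1,\dots,u_r,v_1)$ is a diagonal map of determinant one followed by folds. It is therefore an injective, volume-preserving, $CN$-Lipschitz map of the open unit cube into itself. In particular, it preserves the uniform law.

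Let $h$ have the following rows:

- $\phi_{p_{\ell(a)}}(u_a)$ for $1\le a\le r$;
- $\phi_{p_j}(v_1)$;
- $\phi_{p_l}(x)$ for each unlisted input row $x$ of each $V_l$.

This encoder is invertible and $C_2N$-Lipschitz, where we take $C_2\ge1$. Its rows are independent. Their laws are those in (a), except that one copy of $\nu_{p_k}$ is replaced by $\nu_{p_j}$.

We next bound the alignment costs. The unlisted rows have the same cost as in (a). Let $f$ be the row built from $u_a$, or the row built from $v_1$, in which case we set $a=1$. Then $f$ depends only on $x_a,\dots,x_{r+1}$.

If $\ell(a)\in S$, we use $D_f(S)\le G_f$. Otherwise, let $b>a$ be the first index with $\ell(b)\in S$. If there is none, $D_f(S)=0$. If there is one, the rows $x_a,\dots,x_{b-1}$ are not resampled. With these rows fixed, $f$ is a $C$-Lipschitz function of $v_b$, which lies in a cube of side $N^{-(b-1)}$. Hence $D_f(S)\le CN^{-q(b-1)}$. Since $\mathbb P(\ell(a)\notin S,\ \ell(b)\in S)\le\Delta_{\ell(a)\ell(b)}$, we get
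$$\mathcal E_f\le p_{\ell(a)}G_f+C\sum_{b>a}\Delta_{\ell(a)\ell(b)}N^{-q(b-1)} .$$

By the ordering, $\Delta_{\ell(a)\ell(b)}\le2\Delta_{j\ell(b)}$ and $\Delta_{j\ell(b)}\le\Delta_{jk}$. For $t<\Delta_{j\ell(b)}$, all input rows counted by $d_j(t)$ precede $x_b$, so $d_j(t)\le b-1$. Thus
$$\Delta_{j\ell(b)}N^{-q(b-1)}\le R_{jk}(N).$$
Summing over the independent rows and using Lemma A.3 gives
$$L(h)\le L^*-\psi(p_k)+\psi(p_j)+CR_{jk}(N)\le L^*-c_2(p_k-p_j)+CR_{jk}(N).$$

Take $K_0=\max(C_1,2C_2)$ and $N=\lfloor K/C_2\rfloor$. Then $h$ is $K$-Lipschitz, and $R_{jk}(N)\le(2C_2)^{qn}R_{jk}(K)$. As $R_{jk}(K)=(p_k-p_j)/\Theta(K)$, we conclude that
$$L(h)\le L^*-\Big(c_2-\frac{C_3}{\Theta(K)}\Big)(p_k-p_j).$$
The claim follows when $\Theta(K)\ge2C_3/c_2$. ∎

## B Proof of Proposition 2.3

In this section, an encoder may have any fixed number of rows, with values in any fixed subset of $\mathbb R^g$, such as a sphere. We replace $H$ in (1) by an arbitrary functional of the law of $h(Z)$. Since $Z^S$ has the same law as $Z$, this includes the denominator term of the population SimCLR-type objective.

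**Proposition (Formal Version).** *Let $\mathcal H$ be the class of all Lipschitz encoders, or of all invertible Lipschitz encoders, and suppose that $\inf_{\mathcal H}L$ is finite. Suppose that $B=\{j:p_j>p_{\min}\}$ is nonempty, and put $\epsilon=\min_{j\in B}p_j-p_{\min}$. Then every $h\in\mathcal H$ satisfies*
$$L(h)-\inf_{\mathcal H}L\ \ge\ \frac\epsilon\tau\sum_iD_{h_i}(B).$$
*In particular, no invertible encoder is a minimizer.*

*Proof.* By (3), every row $f$ satisfies
$$\mathcal E_f\ge p_{\min}G_f+\epsilon D_f(B).\tag{5}$$

We claim that, for every $r\ge1$ and $\delta>0$, there is an injective, Lipschitz, volume-preserving map $\sigma$ of $(0,1)^r$ into itself such that $\|\sigma(x)-\sigma(x')\|\le\delta$ whenever $x$ and $x'$ have the same first coordinate.

For $r=1$, take the identity. Given such a map in dimension $r$ with error $\delta'$, let $s$ be its first output coordinate and $y$ a new input coordinate. Replace $(s,y)$ by $\Sigma_{N,1/N}(Ns,y/N)$. The resulting map in dimension $r+1$ has error at most $\delta'+C_0(N\delta'+1/N)$. Choosing first $N$ and then $\delta'$ proves the claim.

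Apply the claim to $\mathcal Z$, taking the first coordinate in a frequency $V_j$ with $p_j=p_{\min}$. The encoder $h\circ\sigma$ belongs to $\mathcal H$ and has the same output law as $h$. Its anti-degeneration term and its values $G_{h_i}$ are therefore unchanged. Splitting according to whether $j\in S$ gives
$$\mathcal E_{h_i\circ\sigma}\le p_{\min}G_{h_i}+(\operatorname{Lip}(h)\,\delta)^q .$$
Comparing with (5) and letting $\delta\to0$ proves the inequality. An invertible encoder has $\sum_iD_{h_i}(B)>0$, so it cannot be a minimizer. ∎
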